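# Some Banach space extremal problems with linear solutions

Claude

*Autonomous unpublished manuscript*

The subject of this note is the following theorem of Rosenblum [12], whose diagonal case goes back to Davis [5, p. 204]:

*Let $A$ be a closed, densely defined operator in a Hilbert space, let $M>0$, and let $h$ lie outside the set $\{a:\|Aa\|\le M\}$. The point of this set nearest to $h$ is $e=(I+\lambda A^*A)^{-1}h$, where $\lambda>0$ is determined by $\|Ae\|=M$.*

Thus, once one scalar is known, the solution of a nonlinear problem is a linear function of $h$. We ask which norms have this property. On a vector space with two norms consider the problem

$$(\alpha)\qquad \inf\{\|h-a\|_0:\ \|a\|_1\le M\},$$

and call $e$ *extremal for* $h$ if it solves $(\alpha)$ with $M=\|e\|_1$. When is there a linear operator $T$, having neither $0$ nor $1$ as an eigenvalue, such that $Th$ is extremal for every $h$?

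Besides Hilbert space there is one classical example. If $\|\cdot\|_0$ is the $l^p$ norm and $\|a\|_1^p=\sum k_j^{p-1}|a_j|^p$, then Davis' formula $e_j=(1+\lambda k_j)^{-1}h_j$ remains valid; see [1, Lemma 1.1 and §2.9]. The same holds in $l^p$ sums of arbitrary spaces. In more general spaces the extremal element is characterized by an equation involving nonlinear duality maps [3], and it has been described for various couples of lattices [4]. Linear operators that are extremal only up to constants are the subject of the theory of quasi-linearizable couples [13]. We have not found the exact question in the literature.

One might guess that the $l^p$ sums are the only examples. In fact the exponent may be an arbitrary measurable function of the spectral parameter.

- Theorem 1 constructs the resulting sequence spaces.
- Theorem 2 shows that they, and the sums formed with them, are the only examples among complex spaces spanned by generalized eigenvectors of $T$. This includes all complex spaces of finite dimension. No smoothness or lattice structure is assumed.
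- Theorem 3 singles out the $l^p$ sums among these examples when $T$ has at least three eigenvalues.
- Theorem 4 gives examples with continuous spectrum. We do not classify these, nor do we classify real spaces.

Several of our tools are borrowed. The description of a lattice norm by an entropy function comes from Lozanovskii's factorization, as developed by Gillespie [8] and Kalton [9]. The coordinates $\mu_l$ below are the classical elliptic coordinates. In dimension three, taking logarithms turns our unit spheres into translation surfaces of a kind studied by Lie [10], and the underlying local integrability condition is of the type met in Veronese webs [6]. Frenkel [7] has an integral formula for relative entropy that resembles Lemma 1(ii).

Let $k=\{k_j\}$ be a family of distinct positive numbers, and let $g:(0,\infty)\to[0,1]$ be measurable. For a finitely supported family $w=\{w_j\}$ of nonnegative numbers put

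$$L_w(t)=\sum_{k_j<t}\frac{w_j}{t-k_j},\qquad R_w(t)=\sum_{k_j>t}\frac{w_j}{k_j-t},\qquad H_g(w)=\int_0^\infty g\,\min(L_w,R_w)\,dt .$$

Define

$$N_{k,g}(x)=\sup_w\ e^{H_g(w)}\prod_j|x_j|^{w_j},\tag{1.1}$$

where $w$ runs over the finitely supported probability vectors and $0^0=1$. With $\tilde g(t)=g(1/t)$, define also

$$N'_{k,g}(a)=N_{1/k,\tilde g}(\{\rho_ja_j\}),\qquad \rho_j=\exp\int_1^{k_j}\frac{1-g(t)}{t}\,dt.\tag{1.2}$$

Products and quotients of families are always taken coordinatewise. Our first result is

**Theorem 1.** *Suppose $\inf k_j>0$, and write $N=N_{k,g}$, $N'=N'_{k,g}$. The real or complex families $x$ with $N(x)<\infty$ form a Banach space $l_{k,g}$ with norm $N$. Let $h\in l_{k,g}$ and $\lambda>0$, and put*

$$e_j=(1+\lambda k_j)^{-1}h_j .$$

*Then $N'(e)<\infty$, and $N(h-e)\le N(h-a)$ for every $a\in l_{k,g}$ with $N'(a)\le N'(e)$. If $0<M<N'(h)\le\infty$, exactly one $\lambda>0$ gives $N'(e)=M$.*

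We shall see that $H_1$ is the Shannon entropy. Hence $g\equiv1/p$ gives the $l^p$ example, and $g\equiv1/2$ gives Davis' formula in $l^2$. If $g=1/p$ on some interval, the coordinates whose $k_j$ lie in that interval carry the $l^p$ norm. Different values of $p$ can therefore occur in one space.

The proof rests on two lemmas, in which the index set is finite and $k_1<\dots<k_n$. For a probability vector $w$ put

$$F_w(t)=R_w(t)-L_w(t)=\sum_j\frac{w_j}{k_j-t},\qquad D_j^g(w)=\int_{E_j}\frac{g(t)\,dt}{|k_j-t|}\in[0,\infty],$$

where $E_j=\{t>0:(k_j-t)F_w(t)<0\}$. We take $0\cdot\infty=0$. The function $\min(L_w,R_w)$ vanishes outside $[k_1,k_n]$ and is at most $2/(k_{l+1}-k_l)$ on $(k_l,k_{l+1})$. So $H_g$ is continuous, and the supremum in (1.1) is attained.

Let $\Sigma$ be the set of strictly positive probability vectors. If $w\in\Sigma$, then $F_w$ increases from $-\infty$ to $\infty$ on each $(k_l,k_{l+1})$ and has one zero $\mu_l$ there. Thus $F_w(t)=\prod_l(\mu_l-t)/\prod_j(k_j-t)$, and taking residues gives

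$$w_j=\prod_l(\mu_l-k_j)\Big/\prod_{i\ne j}(k_i-k_j).\tag{1.3}$$

This formula defines a diffeomorphism of the box $\prod_l(k_l,k_{l+1})$ onto $\Sigma$. In these coordinates

$$D_j^g(w)=\sum_{l<j}\int_{k_l}^{\mu_l}\frac{g(t)\,dt}{k_j-t}+\sum_{l\ge j}\int_{\mu_l}^{k_{l+1}}\frac{g(t)\,dt}{t-k_j}.\tag{1.4}$$

**Lemma 1.** *Let $v,w$ be probability vectors.*

(i) *$H_g(v)\le\sum v_jD_j^g(w)$, with equality when $v=w$.*

(ii) *$D_j^1(w)=-\log w_j$ whenever $w_j>0$. Hence $H_1(w)=-\sum w_j\log w_j$.*

(iii) *$N_{k,g}(x)=\sup\{\sum|x_jy_j|:N_{k,1-g}(y)\le1\}$. In particular $N_{k,g}$ is a norm.*

**Proof.** Part (i) follows from the identity

$$\sum_j v_jD_j^g(w)=\int_{\{F_w<0\}}gR_v\,dt+\int_{\{F_w>0\}}gL_v\,dt.\tag{1.5}$$

For (ii), discard the indices outside the support of $w$, evaluate (1.4) with $g=1$, and compare with (1.3).

To prove (iii), suppose that $xy\ne0$ and take $w$ proportional to $|xy|$. Since $H_1=H_g+H_{1-g}$,

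$$\sum|x_jy_j|=e^{H_1(w)}\prod|x_jy_j|^{w_j}\le N_{k,g}(x)N_{k,1-g}(y).$$

Conversely, given $w$, let $y_j=\exp(-D_j^{1-g}(w))$ on the support of $w$ and $y_j=0$ elsewhere. By (i), $N_{k,1-g}(y)\le1$. By (i), (ii) and the inequality of the means,

$$e^{H_g(w)}\prod|x_j|^{w_j}=\prod_{w_j>0}\big(|x_j|y_j/w_j\big)^{w_j}\le\sum|x_j|y_j.\qquad\square$$

**Lemma 2.** *Let all $x_j$ be positive. A probability vector $w$ attains the supremum in (1.1) if and only if there is a real $c$ with $\log x_j+D_j^g(w)\le c$ for all $j$, with equality on the support of $w$. In that case $c=\log N(x)$, and*

$$\Big|\sum w_jy_j/x_j\Big|\le N(y)/N(x)\quad\text{for all }y.$$

**Proof.** Sufficiency, and the value of $c$, follow from Lemma 1(i).

Suppose that $w$ attains the supremum, and put $c=\log N(x)$. By homogeneity, $H_g(v)+\sum v_j(\log x_j-c)\le0$ for all $v\ge0$, with equality at $w$. Take $v=w+\varepsilon\delta_j$, where $\delta_j$ is the $j$th unit vector. By monotone convergence,

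$$\varepsilon^{-1}\big(H_g(w+\varepsilon\delta_j)-H_g(w)\big)\to D_j^g(w)\qquad(\varepsilon\downarrow0).$$

Hence $\log x_j+D_j^g(w)\le c$. The $w$-average of the left side is $c$, so equality holds on the support.

The last assertion follows on letting $\varepsilon\downarrow0$ in

$$N(x)\prod(1+\varepsilon|y_j|/x_j)^{w_j}\le N(x+\varepsilon|y|)\le N(x)+\varepsilon N(y).\qquad\square$$

**Proof of Theorem 1.** First let the index set be finite. Both norms are increasing functions of the moduli of the coordinates, so we may assume that all $h_j$ are positive. Put $x=ke$, so that $h-e=\lambda x$. Let $w$ attain the supremum for $N(x)$, and let $w'$ be the probability vector proportional to $w/k$.

Let $D'_j(w')$ be the quantity $D_j$ formed with $1/k$, $\tilde g$ and $w'$. The sum $\sum w'_j/(k_j^{-1}-t^{-1})$ is a positive multiple of $-tF_w(t)$. The substitution $t\mapsto1/t$ therefore gives

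$$D'_j(w')=\int_{E_j}\frac{k_j\,g(t)\,dt}{t\,|k_j-t|}=D_j^g(w)+\int_0^\infty\big(1_{\{t<k_j\}}-1_{\{F_w>0\}}\big)\frac{g(t)}t\,dt .$$

Here we used $k_j/(t|k_j-t|)=1/|k_j-t|+\operatorname{sgn}(k_j-t)/t$. By the definition of $\rho_j$, it follows that

$$\log(\rho_je_j)+D'_j(w')=\log x_j+D_j^g(w)+\gamma,\qquad \gamma=\int_0^\infty\big(1_{\{t<1\}}-1_{\{F_w>0\}}\big)\frac{g(t)}t\,dt.$$

The number $\gamma$ is finite and independent of $j$. By Lemma 2, $w'$ attains the supremum for $N_{1/k,\tilde g}(\rho e)$, and

$$N'(e)=e^{\gamma}N(ke).\tag{1.6}$$

Put $\xi(y)=\sum w_jy_j/x_j$. The functional $a\mapsto\sum w'_ja_j/e_j$ is a positive multiple of $\xi$. So Lemma 2 shows that $|\xi(a)|\le\xi(e)$ whenever $N'(a)\le N'(e)$. For such $a$,

$$N(h-a)\ge N(x)\operatorname{Re}\xi(h-a)\ge N(x)\,\xi(h-e)=N(h-e).$$

Now let the index set be arbitrary, and put $\kappa=\inf k_j$. Both $N$ and $N'$ are the suprema of their finite sections, and $N(x)\ge\sup|x_j|$. It follows that $l_{k,g}$ is a Banach space. Since $F_w>0$ on $(0,\kappa)$, we always have $e^\gamma\le\max(1,1/\kappa)$. Thus (1.6) gives

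$$N'(e)\le\max(1,1/\kappa)\,N(h)/\lambda .$$

If $N'(a)<N'(e)$, the same inequality holds on all sufficiently large finite sections, and the finite case yields $N(h-a)\ge N(h-e)$. If $N'(a)=N'(e)>0$, apply this to $\theta a$ and let $\theta\uparrow1$. The case $h=0$ is trivial.

Finally, for $\lambda<\lambda'$ we have

$$\frac{\lambda}{\lambda'}\le\frac{1+\lambda k_j}{1+\lambda'k_j}\le\frac{1+\lambda\kappa}{1+\lambda'\kappa}<1 .$$

So for $h\neq0$, $N'(e)$ is a continuous, strictly decreasing function of $\lambda$. It tends to $0$ as $\lambda\to\infty$, and finite sections show that it tends to $N'(h)$ as $\lambda\to0$. $\square$

For a concrete case take $k=(1,2,3)$, with $g=1/p$ on $(1,2)$ and $g=1/q$ on $(2,3)$. By (1.4) and Lemma 2, the unit sphere contains the surface

$$\Big((s-1)^{1/p}\big(\tfrac{t-1}2\big)^{1/q},\ \ (2-s)^{1/p}(t-2)^{1/q},\ \ \big(\tfrac{3-s}2\big)^{1/p}(3-t)^{1/q}\Big),\qquad 1<s<2<t<3 .$$

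The new spaces need not be degenerate. If $pg\le1$, then $N_{k,g}(x)^p=N_{k,pg}(|x|^p)$. Together with Lemma 1(iii), this shows that when $g$ is bounded away from $0$ and $1$, the real space $l_{k,g}$ is $p$-convex and $q$-concave with constants one, for some $1<p\le2\le q<\infty$. It is then uniformly convex [11, Theorem 1.f.1].

We come to the converse. A single linear operator that produces extremal elements already forces the whole of the preceding structure.

**Theorem 2.** *Let $X\ne\{0\}$ be a complex vector space with norms $\|\cdot\|_0$ and $\|\cdot\|_1$. Let $T$ be a linear operator on $X$ having neither $0$ nor $1$ as an eigenvalue, and suppose that $X$ is the union of its finite dimensional $T$-invariant subspaces. Then $Th$ is extremal for every $h\in X$ if and only if the following two conditions hold.*

(i) *$X$ is the algebraic direct sum of nonzero subspaces $X_j$ on which $T=(1+k_j)^{-1}I$, where the $k_j$ are distinct positive numbers.*

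(ii) *There are a measurable $g:(0,\infty)\to[0,1]$ and a constant $c>0$ such that, for $x=\sum x_j$ with $x_j\in X_j$,*

$$\|x\|_0=N_{k,g}(\{\|x_j\|_0\}),\qquad \|x\|_1=c\,N'_{k,g}(\{\|x_j\|_0\}).\tag{2.1}$$

*The function $g$ is unique almost everywhere on $(\inf k_j,\sup k_j)$.*

Extremality is inherited by invariant subspaces. In a general complex space, the theorem therefore describes both norms on the span of the generalized eigenvectors of $T$.

We put $K=T^{-1}-I$. The hypothesis becomes

$$a\text{ is extremal for }a+Ka,\text{ for every }a.\tag{2.2}$$

For $x\ne0$ and $i=0,1$, let $\mathcal S_i(x)$ be the set of linear functionals $\xi$ with $\xi(x)=1$ and $|\xi(y)|\le\|y\|_i/\|x\|_i$ for all $y$. Let

$$\mathcal C_i(x)=\{y:\|x+sy\|_i<\|x\|_i\text{ for some }s>0\}$$

be the cone of descent directions. The positive multiples of the members of $\mathcal S_i(x)$ are exactly the functionals whose real part is negative on $\mathcal C_i(x)$. The right derivative of $\log\|\cdot\|_i$ at $x$ in the direction $y$ is $\max\{\operatorname{Re}\xi(y):\xi\in\mathcal S_i(x)\}$. Consequently *a norm is determined up to a constant factor by its descent cones.*

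A bounded operator $B$ on a complex Banach space is *Hermitian* for $\|\cdot\|_i$ if $\xi(Bx)$ is real whenever $\xi\in\mathcal S_i(x)$. We use two standard facts [2, §§2, 5, 9]. First, $B$ is Hermitian if and only if $\exp(itB)$ is an isometry for all real $t$. Second, the spectrum of $B$ lies in the closed convex hull of the numbers $\xi(Bx)$.

The next lemma recovers the counterpart of the self-adjointness of $A^*A$. It needs no assumption about eigenvectors.

**Lemma 3.** *Let $X$ be a complex Banach space with two equivalent norms, and let $K$ be a bounded invertible operator satisfying (2.2).*

(i) *$\mathcal C_0(Ka)=\mathcal C_1(a)$ for all $a\ne0$. Thus $\mathcal S_0(Ka)$ and $\mathcal S_1(a)$ generate the same cone.*

(ii) *The spectrum of $K$ lies in $(0,\infty)$, and every real polynomial in $K$ is Hermitian for both norms.*

**Proof.** For $b\ne0$, the closed $\|\cdot\|_1$-ball of radius $\|b\|_1$ about $0$ misses the open $\|\cdot\|_0$-ball of radius $\|Kb\|_0$ about $b+Kb$. Separating them, we obtain $\xi_b\in\mathcal S_1(b)$ and $\eta_b\in\mathcal S_0(Kb)$ that are positive multiples of each other.

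Let $y\in\mathcal C_1(a)$, say $\|a+sy\|_1<\|a\|_1$. The same inequality holds with $b=a+tK^{-1}y$ in place of $a$, for small $t>0$. Hence $\operatorname{Re}\xi_b(y)<0$, so $\operatorname{Re}\eta_b(y)<0$, and

$$\frac{\|Ka\|_0}{\|Ka+ty\|_0}\ge\operatorname{Re}\eta_b(Kb-ty)>1 .$$

Thus $y\in\mathcal C_0(Ka)$. Exchanging the norms and replacing $K$ by $K^{-1}$ gives the opposite inclusion. This proves (i).

By (i), $\xi(Ka)>0$ for $\xi\in\mathcal S_1(a)$. Since $K$ is invertible, its spectrum lies in $(0,\infty)$.

Suppose that $K^m$ is Hermitian for $\|\cdot\|_1$, as it is when $m=0$. Then $U=\exp(itK^m)$ is a $\|\cdot\|_1$-isometry commuting with $K$. By (i), the norms $\|U\cdot\|_0$ and $\|\cdot\|_0$ have the same descent cones, so they are proportional. The factor is $1$, because the positive and negative powers of $U$ are uniformly bounded. Hence $K^m$ is Hermitian for $\|\cdot\|_0$.

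Now $\eta(K^mKa)$ is real for all $\eta\in\mathcal S_0(Ka)$. By (i), this says that $K^{m+1}$ is Hermitian for $\|\cdot\|_1$. Induction completes the proof. $\square$

In finite dimensions the boundedness of $\exp(itK)$ makes $K$ diagonalizable, and its spectral projections are real polynomials in $K$. So *both norms are unchanged when the components of a vector in the eigenspaces of $K$ are multiplied by independent unimodular scalars.* We treat simple eigenvalues first.

**Lemma 4.** *Let $K=\operatorname{diag}(k_1,\dots,k_n)$ satisfy (2.2) on $\mathbb C^n$, where $0<k_1<\dots<k_n$ and $\|\delta_j\|_0=1$ for all $j$. Then $\|\cdot\|_0=N_{k,g}$ for a measurable $g$ with values in $[0,1]$, and $g$ is unique almost everywhere on $(k_1,k_n)$.*

**Proof.** We may assume $n\ge2$. Both norms depend only on the moduli of the coordinates, and so are increasing in them. For $w\ge0$ put

$$\Phi_i(w)=\sup\Big\{\sum w_j\log x_j:\ x_j>0,\ \|x\|_i\le1\Big\}\qquad(i=0,1).$$

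This function is convex. When all $w_j$ are positive there is a unique maximizer $x^i(w)$, homogeneous of degree zero in $w$, and $u^i(w)=\log x^i(w)$ is a subgradient of $\Phi_i$. For $w\in\Sigma$ the maximizer is characterized as the positive unit vector $x$ for which the functional with coefficients $w_j/x_j$ belongs to $\mathcal S_i(x)$. Lemma 3(i) therefore gives

$$u^1(w/k)=u^0(w)-\log k-\big(\log\|K^{-1}x^0(w)\|_1\big)\mathbf 1,\tag{2.3}$$

where $\mathbf 1=(1,\dots,1)$.

Write $u=u^0$. The characterization of the maximizer shows that $w_j\le x_j^0(w)\le1$ on $\Sigma$, so $u$ is locally bounded. If $v,w\in\Sigma$ and $d=u(v)-u(w)$, it also shows that $\sum w_je^{d_j}\le1$ and $\sum v_je^{-d_j}\le1$. Adding these inequalities and using $e^d+e^{-d}-2\ge d^2$, we obtain

$$\sum w_jd_j^2\le\sum(v_j-w_j)(1-e^{-d_j}).\tag{2.4}$$

Hence $u$ is locally Lipschitz. By (2.3) so is $u^1$, and $u^i$ is the gradient of $\Phi_i$.

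For almost every $w\in\Sigma$, the map $u$ is differentiable at $w$ and $u^1$ is differentiable at $w/k$. Fix such a $w$. Give $\mathbb R^n$ the inner product $\langle f,f'\rangle=\sum w_jf_jf'_j$, and let $P$ be the orthogonal projection on $Z=\mathbf 1^\perp$. Define

$$Gf=\frac d{d\varepsilon}u(w+\varepsilon wf)\Big|_{\varepsilon=0}.$$

The operator $G$ is symmetric, since $\langle Gf,f'\rangle=\Phi_0''(w)(wf,wf')$. It annihilates $\mathbf 1$, so it preserves $Z$. By (2.4), $\langle Gf,Gf\rangle\le\langle Gf,f\rangle$ for $f\in Z$, so its eigenvalues lie in $[0,1]$.

Let $\hat K$ be the symmetric operator $f\mapsto P(kf)$ on $Z$. Differentiating (2.3), we find that for $f,f'\in Z$

$$\Phi_1''(w/k)(wf,wf')=\langle G(kf),f'\rangle=\langle G\hat Kf,f'\rangle .$$

The left side is symmetric in $f$ and $f'$. Therefore

$$G\hat K=\hat KG\quad\text{on }Z.\tag{2.5}$$

Put $f^l=\{(\mu_l-k_j)^{-1}\}_j$. This vector lies in $Z$ because $F_w(\mu_l)=0$, and $kf^l=\mu_lf^l-\mathbf 1$. So $f^1,\dots,f^{n-1}$ are eigenvectors of $\hat K$ with the distinct eigenvalues $\mu_l$. By (2.5), $Gf^l=g_lf^l$ with $0\le g_l\le1$. By (1.3), $\partial w/\partial\mu_l=wf^l$. Thus, almost everywhere in the box,

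$$\frac{\partial u_j}{\partial\mu_l}=\frac{g_l(\mu)}{\mu_l-k_j}.\tag{2.6}$$

For $l\ne m$, equality of the mixed derivatives in the sense of distributions gives

$$(\partial g_l/\partial\mu_m)\,f^l=(\partial g_m/\partial\mu_l)\,f^m .$$

The vectors $f^l,f^m$ are smooth in $\mu$ and everywhere linearly independent. Hence $\partial g_l/\partial\mu_m=0$. So $g_l(\mu)=g(\mu_l)$ almost everywhere, for a single function $g:(k_1,k_n)\to[0,1]$, which we extend arbitrarily.

Comparing (2.6) with (1.4), we see that $u_j+D_j^g$ is a constant $c_j$. Consequently

$$\Phi_0(w)=\sum w_ju_j(w)=\sum c_jw_j-H_g(w)\qquad(w\in\Sigma).$$

On the closed simplex $\Phi_0$ is finite, convex and lower semicontinuous, hence continuous along segments. So this identity extends to the boundary. Evaluating it at $\delta_j$ gives $c_j=0$. Thus $\Phi_0=-H_g$.

Let $x$ be positive with $\|x\|_0=1$. The definition of $\Phi_0$ now gives $N_{k,g}(x)\le1$. Any $\xi\in\mathcal S_0(x)$ has nonnegative coefficients $\xi_j$. For $w_j=\xi_jx_j$, the concavity of the logarithm shows that $\Phi_0(w)=\sum w_j\log x_j$. Hence $N_{k,g}(x)=1$, and the two norms coincide.

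Finally, if $\|\cdot\|_0=N_{k,g}$ for any $g$, Lemma 2 shows that $u_j=-D_j^g$. So $g$ can be read off from (2.6). $\square$

The next lemma takes care of multiplicities.

**Lemma 5.** *Let (2.2) hold for an invertible $K$ in a finite dimensional complex space, and let $X_1,X_2$ be the eigenspaces for two eigenvalues $k_1\ne k_2$. For $y\in X_1$ and $z\in X_2$, the number $\|y+z\|_0$ depends only on $\|y\|_0$ and $\|z\|_0$.*

**Proof.** By symmetry and homogeneity it suffices to fix $z$ with $\|z\|_0=1$ and show that $\varphi(y)=\|y+z\|_0$ depends only on $\|y\|_0$. Put $\psi(y)=\|K^{-1}(y+z)\|_1$. By Lemma 3(i), the convex functions $\varphi$ and $\psi$ have the same descent directions at each point of $X_1$. Also $\varphi\ge\varphi(0)=1$, since $\varphi$ is even.

For a unit vector $b\in X_1$ and $s>1$, let $r_b(s)$ be the positive solution $r$ of $\varphi(rb)=s$. It is Lipschitz in $b$, it is concave and increasing in $s$, and $|r_b(s)-s|\le1$.

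Any two points of the level set $\{\varphi=s\}$ can therefore be joined by a Lipschitz path within it. Where the path has a velocity, neither that vector nor its negative is a descent direction for $\varphi$, and so neither is one for $\psi$. Thus $\psi$ has derivative zero almost everywhere along the path. It follows that $\psi$ takes a constant value $\Psi(s)$ on $\{\varphi=s\}$.

Fix $b$ and a point $s$ at which $r_b$ is differentiable, and put $r=r_b(s)$. Then

$$\omega:=\frac{d\log\varphi(rb)}{d\log r}=\operatorname{Re}\eta(rb)>0\quad\text{for every }\eta\in\mathcal S_0(rb+z).$$

By Lemma 3(i), the members of $\mathcal S_1(K^{-1}(rb+z))$ are these same $\eta$, divided by $\omega/k_1+(1-\omega)/k_2$. Hence

$$\frac{d\log\psi(rb)}{d\log r}=\frac{\omega}{\omega+(1-\omega)k_1/k_2},\qquad\text{and so}\qquad \frac{d\log\Psi}{d\log s}=\frac1{\omega+(1-\omega)k_1/k_2}.$$

Since $k_1\ne k_2$, the function $\Psi$ determines $\omega$. It therefore determines $d\log r_b/d\log s=1/\omega$ for almost every $s$.

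For two unit vectors $b,b'$ the ratio $r_b/r_{b'}$ is thus constant. Letting $s\to\infty$ shows that it equals $1$. Hence $\varphi(rb)$ does not depend on $b$. $\square$

**Proof of Theorem 2.** Suppose that (i) and (ii) hold. Let $e=Th$ and $\|a\|_1\le\|e\|_1$. Only finitely many $X_j$ are involved, and Theorem 1 with $\lambda=1$ gives

$$\|h-a\|_0\ge N_{k,g}(\{\|h_j\|_0-\|a_j\|_0\})\ge N_{k,g}(\{\|h_j\|_0-\|e_j\|_0\})=\|h-e\|_0 .$$

Conversely, suppose that $Th$ is always extremal. On each finite dimensional invariant subspace, $K$ is defined, is invertible and satisfies (2.2). Lemma 3 then gives (i).

Choose unit vectors $b_j\in X_j$ for $j$ in a finite set $J$. Their span is invariant, so by Lemma 4 the norm $\|\cdot\|_0$ on it is $N_{k,g_J}$ for some $g_J$. The restriction of this norm to a subset of the coordinates is given by the same function $g_J$.

By uniqueness, then, $g_J$ is determined between $\min_Jk_j$ and $\max_Jk_j$ by the norm on the plane of the two extreme vectors. Lemma 5 shows that it does not depend on the choice of the $b_j$. Any two functions $g_J$, $g_{J'}$ agree almost everywhere on their common interval, since both are restrictions of $g_{J\cup J'}$. They therefore define one function $g$, unique almost everywhere on $(\inf k_j,\sup k_j)$. This proves the first formula in (2.1).

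By the first part of the proof, (2.2) also holds with the norm $N'_{k,g}(\{\|x_j\|_0\})$ in place of $\|x\|_1$. By Lemma 3(i), these two norms have the same descent cones in every finite dimensional invariant subspace. So they are proportional. $\square$

The proof exhibits a strong rigidity. If there are smallest and largest $k_j$, the norm on a single plane, spanned by two corresponding eigenvectors, determines $g$ entirely.

In Rosenblum's theorem the constraint has the form $\|Aa\|_0\le M$. It is natural to ask when this is so here.

**Theorem 3.** *Suppose that the conditions of Theorem 2 hold and that $T$ has at least three distinct eigenvalues. There is a linear operator $A$ on $X$ that commutes with $T$ and satisfies $\|a\|_1=\|Aa\|_0$ for all $a$ if and only if, for some $1\le p\le\infty$, $\|x\|_0$ is the $l^p$ norm of $\{\|x_j\|_0\}$ for all $x$.*

**Proof.** In the $l^p$ case we may take $g\equiv1/p$ and let $A$ be multiplication by $ck_j^{1-1/p}$ on $X_j$.

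Conversely, such an $A$ preserves each $X_j$ and multiplies norms there by $c\rho_j$. So (2.1) gives $N_{k,g}=N_{1/k,\tilde g}$ on finitely supported families. Restrict to any $n\ge3$ coordinates. By Theorem 1, this one norm satisfies the hypothesis of Lemma 4 both for $k$ and for $1/k$, with suitable second norms. By (2.5), for almost every $w$ the operator $G$ commutes on $Z$ both with $\hat K$ and with $\hat K'f=P(f/k)$. It then commutes with their commutator, which is

$$(\hat K\hat K'-\hat K'\hat K)f=\langle f,Pk\rangle\,P(1/k)-\langle f,P(1/k)\rangle\,Pk .$$

The vectors $\mathbf 1$, $k$, $1/k$ are linearly independent. So this commutator has as its range the plane spanned by $Pk$ and $P(1/k)$, and acts there as a nonzero multiple of a rotation through a right angle. The symmetric operator $G$ must be scalar on that plane. In particular $Pk$ is an eigenvector of $G$.

But $\langle Pk,f^l\rangle=\langle kf^l,\mathbf 1\rangle=-1$ for every $l$. Hence all the eigenvalues $g(\mu_l)$ of $G$ on $Z$ are equal. This holds for almost every point of the box, and $n-1\ge2$. So $g$ is almost everywhere constant on $(k_1,k_n)$. The finite set of coordinates was arbitrary, and the result follows. $\square$

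The commutation hypothesis cannot be dropped. Take $k=(\tfrac12,1,2)$, and let $g=\tilde g$ be essentially nonconstant on $(\tfrac12,2)$. Then $N_{k,g}$ is not an $l^p$ norm, and yet $N'_{k,g}(a)=N_{k,g}(Aa)$ with $Aa=(\rho_3a_3,\rho_2a_2,\rho_1a_1)$.

As an application we show that the phenomenon does not depend on the presence of eigenvectors.

**Theorem 4.** *Let $\nu$ be a probability measure with compact support $\sigma\subset(0,\infty)$. Let $1\le p\le q<\infty$, and let $g$ be measurable with $1/q\le g\le1/p$. There are two norms $\|\cdot\|_0$, $\|\cdot\|_1$ on $C(\sigma)$, equivalent to each other, with the following properties.*

(i) *$\|f\|_{L^p(\nu)}\le\|f\|_0\le\|f\|_{L^q(\nu)}$.*

(ii) *The function $(1+\lambda t)^{-1}h(t)$ is extremal for $h$, for all $h\in C(\sigma)$ and $\lambda>0$.*

(iii) *If $g=1/r$ on an interval, and $f_1,f_2$ vanish outside that interval and satisfy $f_1f_2=0$, then $\|f_1+f_2\|_0^r=\|f_1\|_0^r+\|f_2\|_0^r$.*

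**Proof.** Choose finitely supported probability measures $\nu_m$ on $\sigma$ that converge weakly to $\nu$. Let $\nu_m$ have masses $v_j>0$ at the points $k_j$. Put $x_j=\exp(-D_j^g(v))$, and define seminorms

$$\|f\|_{0,m}=N_{k,g}(\{f(k_j)x_j\}),\qquad \|f\|_{1,m}=N'_{k,g}(\{f(k_j)x_j\}).$$

Then

$$\log\|f\|_{0,m}=\sup_w\Big(\sum w_j\log|f(k_j)|-\Big[\sum w_jD_j^g(v)-H_g(w)\Big]\Big).$$

By (1.5) the bracket is an increasing function of $g$. When $g\equiv1/r$ we have $x_j=v_j^{1/r}$, and $\|\cdot\|_{0,m}$ is the norm of $L^r(\nu_m)$. Hence (i) holds with $\nu_m$ and $\|\cdot\|_{0,m}$.

The integrand defining $\gamma$ in (1.6) vanishes outside the convex hull of $\sigma\cup\{1\}$. So the two seminorms are equivalent, with constants independent of $m$. They are also equicontinuous on the separable space $C(\sigma)$. Along a subsequence they converge pointwise to equivalent norms satisfying (i).

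Let $e$ be the function in (ii). If $\|a\|_1<\|e\|_1$, the same inequality holds for large $m$ in the subsequence, and Theorem 1 gives $\|h-e\|_0\le\|h-a\|_0$ in the limit. The case of equality follows by considering $\theta a$ with $\theta\uparrow1$.

On the functions in (iii), each $\|\cdot\|_{0,m}$ is a weighted $l^r$ norm. The asserted identity passes to the limit. $\square$

For example, let $\nu$ be normalized Lebesgue measure on $[1,3]$, with $g=1/2$ on $(1,2)$ and $g=1/4$ on $(2,3)$. We obtain a norm that adds squares on one half of the spectrum and fourth powers on the other, and for which Rosenblum's resolvent formula still gives an exact solution of $(\alpha)$.
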